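# A Local Limit Theorem for Hypo-Elliptic Diffusions on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypo-elliptic graph Laplacian propagates the signature of a random walk, a non-commutative product that records the walk's history. It was defined by analogy with Gaveau's operator, and we prove that the underlying walk has the smoothing property that the name suggests. For every finite graph, all attributes and every tensor degree, the law of the truncated signature is asymptotic, down to unit scale, to a hypo-elliptic heat kernel. The theorem holds for arbitrary edge labels in a simply connected nilpotent Lie group, with no centring, symmetry or arithmetic hypothesis. In particular, it gives the local limit theorem for every finitely supported random walk on every finitely generated group of polynomial growth, including walks with drift.

## 1 Introduction

The history of a random walk carries far more information about a graph than its current position. Toth, Lee, Hacker and Oberhauser [20] record this history by multiplying tensors along the walk. They show that the mean of the product solves a diffusion equation and, with time parametrization, determines the law of the walk. This leaves open how the product itself is distributed once it is truncated at a finite tensor degree, and in what sense the diffusion is hypo-elliptic. Two classical results suggest an answer.

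**Hörmander's Theorem.** A diffusion driven in a few directions has a smooth density if Lie brackets generate the remaining ones [11]. Gaveau's lift of Brownian motion is the model case [9]. A random walk has no density, and the corresponding statement is a *local limit theorem*: the probability of a single point, or of a window of fixed size, is asymptotically given by a smooth kernel.

**Lifting to Free Groups.** Rothschild and Stein [19] study a system of vector fields by lifting it until it satisfies no accidental relations. The lifted system is modelled on a free nilpotent group, which has exact dilations.

A graph has a canonical lift of this kind, with one free generator for each independent cycle. We prove a smoothing estimate on the lift and then project it to an arbitrary group. Informally, the result says that the truncated signature spreads over the values permitted by the cycles of the graph exactly as a hypo-elliptic heat kernel does.

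**Related Work.** For abelian labels, local limit theorems for Markov chains are classical [15]. Central limit theorems on nilpotent groups are known for independent steps with drift [18], and for walks on graphs, where an area correction appears [14, 17]. Signatures built from a spanning tree are used in [16].

Local limit theorems on nilpotent groups are harder. Alexopoulos treated centred walks on discrete groups of polynomial growth [1] and centred walks with a density on Lie groups [2]. He handles drift by exponential tilting, which gives asymptotics near the identity but not in the region that carries the mass. Ishiwata treated symmetric walks on nilpotent covering graphs [13]. For independent non-lattice steps, there are centred results on the Heisenberg group [4, 7], for symmetric finitely supported measures [5], and under a Cramér condition [12]. The strongest result is due to Bénard and Breuillard [3], who allow drift on any simply connected nilpotent Lie group, for independent non-lattice steps.

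The time-parametrized walk of [20] meets none of these hypotheses. Its steps are dependent, and its time coordinate is both a drift and a lattice variable. To our knowledge, no local limit theorem was available for walks with drift on a general nilpotent lattice, even with independent steps.

We borrow two ideas. Rearranging blocks of the walk, followed by the Gowers–Cauchy–Schwarz inequality and a Taylor expansion, is the method of Diaconis and Hough [7], developed in [12, 3]. Deducing a non-lattice theorem from a lattice theorem on a larger group is due to Breuillard [5], in the symmetric case.

**Contribution and Outline.** We remove the centring and arithmetic hypotheses altogether for walks driven by a finite graph.

- Section 2 constructs the free lift and its dilations.
- Section 3 extracts a Gaveau-type operator from the hypo-elliptic graph Laplacian and states our main result, Theorem 1. It covers lattice, non-lattice and mixed labels at once.
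- Section 4 states the underlying smoothing estimate, Theorem 2, and the local limit theorem on the free lift, Theorem 3.
- Section 5 gives applications to groups of polynomial growth, to graph features and to subsequence counts.

All proofs are in the appendices.

## 2 Lifting Walks to Free Groups

**Labelled Graphs.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite strongly connected directed graph, with loops and multiple edges allowed. An edge $e$ leads from $e^-$ to $e^+$ and has transition probability $P(e)>0$. The random walk $(B_k)$ starts at a fixed node $o$, crosses the edges $e_1,e_2,\ldots$, and has stationary distribution $\pi$.

Let $N$ be a simply connected nilpotent Lie group of step at most $M$, and give each edge an arbitrary label $g_e\in N$. We study
$$G_k=g_{e_1}\cdots g_{e_k}.$$
Given node attributes $f$, the feature map of [20], truncated at degree $M$ and without its deterministic first factor, is the case $g_e=\exp(f(e^+)-f(e^-))$. Time parametrization appends a coordinate $1$ to each increment.

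**Holonomy.** A *walk* crosses edges forwards, while a *path* may also cross them backwards. A backward crossing contributes $g_e^{-1}$ to the label of the path and $-1$ to its *net length*. The *holonomy group* $N_0$ is the closure of the set of labels of closed paths at $o$ of net length zero.

Let $C_{k,v}$ be the closure of the set of labels of paths from $o$ to $v$ of net length $k$. When nonempty it is a coset $N_0g$, and $G_k\in C_{k,B_k}$.

**The Free Lift.** Fix a spanning tree directed away from $o$. Let $h(v)$ and $t_v$ be the length and the label of the tree walk from $o$ to $v$. Let $W$ be the vector space with a basis vector $w_e$ for each edge outside the tree, and put $w_e=0$ for tree edges. If $\dim W=1$ the walk is deterministic, so we assume $\dim W\ge2$.

The *displacement* of a walk is the sum of its vectors $w_e$. Displacements of closed walks at $o$ span $W$. Indeed, reach $e^+$ either along the tree or along the tree followed by $e$, and return to $o$ by the same route. The two displacements differ by $w_e$.

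Let $H$ be the algebra of tensor series over $W$, and $H^M$ its truncation at degree $M$. Let $\mathfrak f\subset H^M$ be the Lie algebra generated by $W$, and $F=\exp\mathfrak f$. The elements $\exp(w_e)$ generate a cocompact lattice $\Gamma\subset F$ [6, Ch. 5]. The *signature* of the walk is
$$S_k=\exp(w_{e_1})\cdots\exp(w_{e_k})\in\Gamma .$$
Since $\mathfrak f$ is free nilpotent, there is a homomorphism $\phi:F\to N$ with $\phi(\exp w_e)=t_{e^-}g_et_{e^+}^{-1}$. We also write $\phi$ for its differential. The product telescopes to
$$G_k=\phi(S_k)\,t_{B_k}.$$

**Time.** The formula $\tau(w_e)=h(e^-)+1-h(e^+)$ defines a linear form on $W$ and a homomorphism $\tau:F\to\mathbb R$. Put $F_t=\tau^{-1}(t)$ and $\Gamma_t=\Gamma\cap F_t$. Then $\tau(S_k)=k-h(B_k)$, and
$$N_0=\overline{\phi(\Gamma_0)},\qquad C_{k,v}=\overline{\phi(\Gamma_{k-h(v)})}\,t_v .$$
As $\tau(\Gamma)\subset\mathbb Z$, the group $\Gamma_0$ is a cocompact lattice in $F_0$. We normalize Haar measure on $F_0$ so that $\Gamma_0$ has covolume one, and translate it to each $F_t$. The Lie algebra of $F_0$ is denoted by $\mathfrak f_0$.

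**Weights and Dilations.** The drift $X=\sum_e\pi(e^-)P(e)w_e$ satisfies $\tau(X)=1$. Hence $W=\mathbb RX\oplus W_0$, where $W_0=\ker\tau$. Give $W_0$ weight one and $X$ weight two, and add weights in tensor products. The automorphism $\delta_t$ multiplies tensors of weight $i$ by $t^{i/2}$.

Let $\mathfrak f_0^{\ge i}$ be the part of $\mathfrak f_0$ of weight at least $i$, and set
$$Q_0=\sum_{i\ge1}\dim\mathfrak f_0^{\ge i},\qquad Q=\sum_{i\ge1}\dim\phi(\mathfrak f_0^{\ge i}).$$
This is the weight filtration of [18, 3], in our setting. We use the coordinates
$$\ell(x)=\log x-\tau(x)X\in\mathfrak f_0 .$$
They commute with dilations and carry Haar measure on each $F_t$ to Lebesgue measure on $\mathfrak f_0$.

## 3 Hypo-Elliptic Heat Kernels

**From the Graph Laplacian to Gaveau's Operator.** The hypo-elliptic graph Laplacian of the lift is $\widetilde{\mathcal L}=I-\widetilde P$, where
$$\widetilde P_{u,v}=\sum_{e:\,u\to v}P(e)\exp(w_e)\in H .$$
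Expand by weight as $\widetilde P=P+P_1+P_2+\cdots$. The choice of $X$ gives $\pi P_1\mathbb 1=0$. We can therefore solve, in turn,
$$(I-P)c_1=P_1\mathbb 1,\qquad \mathcal A=\pi(P_2\mathbb 1+P_1c_1),\qquad (I-P)c_2=P_2\mathbb 1+P_1c_1-\mathcal A\mathbb 1 .$$
The corrector $\mathbf c=\mathbb 1+c_1+c_2\in H^{\mathcal V}$ then satisfies
$$-\widetilde{\mathcal L}\,\mathbf c=\mathcal A\mathbb 1+(\text{terms of weight}\ge3).\tag{1}$$

We have $\mathcal A-X\in W_0\otimes W_0$. Put $y_e=w_e-\tau(w_e)X+c_1(e^+)-c_1(e^-)$. The equation for $c_1$ says that $y_e$ has mean zero given $e^-$. Expanding the square and using stationarity shows that the symmetric part of $\mathcal A-X$ is $\frac12\sum_e\pi(e^-)P(e)\,y_e\otimes y_e$. This is positive definite, because the sums of $y_e$ along closed walks span $W_0$. Thus
$$\mathcal A=X+\beta+\tfrac12\sum_iY_i^2,$$
where $(Y_i)$ is a basis of $W_0$ and $\beta\in[W_0,W_0]$.

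Let $Z_t$ be the left-invariant diffusion on $F$ with generator $\mathcal A$, started at the identity. It has moments of all orders, lies in $F_t$, and has the law of $\delta_tZ_1$.

**The Local Limit Theorem.** The closed connected group $\bar N=\phi(F_0)$ contains $N_0$ cocompactly. Fix a Haar measure on $\bar N$, and normalize Haar measure on $N_0$ so that $N_0\backslash\bar N$ has volume one.

From now on $k$ is large, $v$ is any node with $\mathbb P(B_k=v)>0$, and $m=k-h(v)$. We write $\mathbb P_v$ and $\mathbb E_v$ for conditioning on $B_k=v$.

**Theorem 1.** *For every labelled graph, $\phi(Z_t)$ has a smooth density $p_t$ on the coset $\phi(F_t)$ of $\bar N$, and*
$$\sup_{g\in C_{k,v}}p_m(gt_v^{-1})\asymp k^{-Q/2}.$$
*For every continuous compactly supported function $\psi$ on $N_0$, uniformly in $g\in C_{k,v}$,*
$$\mathbb E_v\big[\psi(G_kg^{-1})\big]=p_m(gt_v^{-1})\int_{N_0}\psi+o(k^{-Q/2}).$$
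*If $N_0$ is discrete, with covolume $\kappa$ in $\bar N$, then for every $\alpha<1/2$, uniformly in $g\in C_{k,v}$,*
$$\mathbb P_v(G_k=g)=\kappa\,p_m(gt_v^{-1})+O(k^{-Q/2-\alpha}).$$

So membership of the coset $C_{k,v}$ is the only arithmetic constraint on $G_k$. For a graph with one node, the case $N_0=N$ is the non-lattice setting of [3]. In the discrete case, a biased coin shows that $\alpha$ cannot exceed $1/2$.

## 4 A Hörmander Estimate on Graphs

Smoothness of a density corresponds to rapid decay of its Fourier transform. On a lattice the transform is periodic, so decay can only hold away from a discrete set of frequencies.

Write $\mathbf e(s)=e^{2\pi is}$, and $|\xi|_t=|\xi\circ\delta_t|$ for $\xi\in\mathfrak f_0^*$. The word *rational* refers to the basis $(w_e)$ and its tensor powers.

**Theorem 2.** *There is a lattice $\Xi\subset\mathfrak f_0^*$ of rational functionals such that, for every $A$ and all $\xi\in\mathfrak f_0^*$,*
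$$\big|\mathbb E_v\,\mathbf e(\xi(\ell(S_k)))\big|\le C_A\Big(1+\min_{\rho\in\Xi}|\xi-\rho|_k\Big)^{-A}.$$

As in Hörmander's theorem, the decay in tensor degree $j$ comes from brackets of length $j$, which we produce by rearranging $j$ pieces of the walk. No power of $k$ is lost, so Fourier inversion gives a pointwise statement.

**Theorem 3.** *The variable $Z_t$ has a density $q_t$ on $F_t$ that is a Schwartz function of $\ell$. For every $\alpha<1/2$, every $A$ and all $x\in\Gamma_m$,*
$$|\mathbb P_v(S_k=x)-q_m(x)|\le C_{\alpha,A}\,k^{-\alpha}r_m(x),\qquad r_m(x):=m^{-Q_0/2}\,|\delta_m^{-1}x|^{-A}.$$

Here $|\cdot|$ is the tensor norm of Appendix A. Theorem 3 does not involve the labels. The decay of $r_m$ lets us sum it over the fibres of $\phi$, which yields Theorem 1 for every labelling.

## 5 Applications

**Groups of Polynomial Growth.** Let $\mu$ be any finitely supported probability measure on a finitely generated group of polynomial growth. By the theorems of Gromov [10] and Malcev, the group has a normal subgroup of finite index that is a lattice in a simply connected nilpotent Lie group $N$.

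Take as nodes the cosets visited by the $\mu$-walk, with representatives $s_v$ and $s_o=1$. For each $a\in\operatorname{supp}\mu$, draw an edge from $v$ to $va$ with probability $\mu(a)$ and label $s_vas_{va}^{-1}$. This graph is strongly connected, $N_0$ is discrete, and the $\mu$-walk is $G_ks_{B_k}$. Theorem 1 gives the following.

**Corollary 1.** *For every $\alpha<1/2$, uniformly in $v$ and $g\in C_{k,v}$,*
$$\mu^{*k}(gs_v)=\kappa\,\mathbb P(B_k=v)\,p_m(gt_v^{-1})+O(k^{-Q/2-\alpha}),$$
*and $\mu^{*k}$ vanishes at all other points. In particular, $\max\mu^{*k}\asymp k^{-Q/2}$.*

**How Much History a Feature Retains.** The entropy of the walk grows linearly in $k$. The exponent $Q$ measures the part that survives truncation.

**Corollary 2.** *If $N_0$ is discrete, the Shannon entropy of $G_k$ is $\frac Q2\log k+O(1)$.*

This applies to the features of [20] whenever the attributes are rational, with or without time parametrization.

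**Subsequence Counts.** Take one node with $b\ge2$ loops, so that the walk is a word $a_1\cdots a_k$ of independent letters. Substituting $z_a=\exp(w_a)-1$ gives $S_k=\prod_i(1+z_{a_i})$. Thus $S_k$ is equivalent to the table of the numbers of occurrences, as subsequences, of all words of length at most $M$.

The fluctuations of these counts are studied in [8]. Theorem 3 is their joint local limit theorem, with
$$Q_0=\Big(1+\frac1b\Big)\sum_{j\le M}j\,d_j-2,$$
where $d_j$ is the dimension of the free Lie algebra on $b$ generators in degree $j$. To see this, note that all generators occur equally often in a multigraded basis. The generator $X$ counts twice, and $X$ itself is not in $\mathfrak f_0$. For binary words and $M=1,2,3$, we get $Q_0=1,4,13$.

## 6 Conclusion

The walk behind the hypo-elliptic graph Laplacian has the local behaviour of Gaveau's diffusion, whatever the graph and its labels. Passing through graphs also settles the local limit problem for finitely supported walks on finitely generated groups of polynomial growth.

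Our constants depend on the labelled graph and on $M$. We obtain no rate when $N_0$ is not discrete, and unlike [3] we do not treat unbounded steps. For learning on large graphs, a natural next step is to bound the constants in terms of mixing times.

## Appendix Outline

Appendix A fixes conventions. Appendix B proves moment bounds and a central limit theorem with a rate. Appendix C proves Theorem 2, Appendix D proves Theorem 3, and Appendix E proves Theorem 1 and Corollary 2.

## A Notation

- Constants $c,C>0$ may change from line to line. They may depend on the labelled graph, on $M$ and on fixed exponents, but not on $k$, the frequency or the point considered.
- On $H^M$ we use the $\ell^1$ norm in the tensor basis built from $X$ and a basis of $W_0$. It is submultiplicative, and $|x|\ge1$ on $F$. On $F_1$, each of $|x|$ and $1+|\ell(x)|$ is bounded by a polynomial in the other.
- We decompose $\mathfrak f_0=\mathfrak a_1\oplus\cdots\oplus\mathfrak a_M$ by tensor degree, so $\mathfrak a_1=W_0$. Each $\mathfrak a_j$ is rational and invariant under dilations.
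- On $\mathfrak f_0^*$ we use a Euclidean norm in which different degrees and different weights are orthogonal. Weights lie between $1$ and $2M$, so for $t\ge s$,
$$(t/s)^{1/2}|\xi|_s\le|\xi|_t\le(t/s)^M|\xi|_s.\tag{2}$$
- A vector $w\in W$ acts on functions on $F$ by $(wu)(x)=\frac{d}{ds}u(x\exp(sw))|_{s=0}$. Tensors in $H$ act by composition.

By Perron–Frobenius theory, the nonzero probabilities $\mathbb P(B_k=v)$ are bounded below. Conditioning on $B_k=v$ therefore costs only a constant in upper bounds.

## B Moments, Finite Quotients and the Central Limit Theorem

**Lemma 1.** *For every $r$, we have $\mathbb E|\delta_k^{-1}S_j|^r\le C_r$ for $0\le j\le k$.*

*Proof.* Let $x_i$ be homogeneous exponential coordinates on $F$, with weights $\omega_i$. Take an integer $D$ divisible by every $2\omega_i$, and put $\mathcal N(x)=\sum_ix_i^{D/\omega_i}$. A tensor of weight $i$ lowers the weighted degree of a polynomial by $i$. A polynomial of weighted degree at most $D-i$ is $O((1+\mathcal N)^{1-i/D})$.

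Taylor's formula $u(x\exp w)=(\exp(w)u)(x)$ is exact for polynomials. By (1), the increments of $\mathbb E[(\mathbf c(B_j)\mathcal N)(S_j)]$ in $j$ are therefore $O(\mathbb E(1+\mathcal N(S_j))^{1-2/D})$. This quantity differs from $\mathbb E\mathcal N(S_j)$ by $O(\mathbb E(1+\mathcal N(S_j))^{1-1/D})$.

By Jensen's inequality, $a=\max_{j\le k}\mathbb E(1+\mathcal N(S_j))$ satisfies
$$a\le C(ka^{1-2/D}+a^{1-1/D}).$$
Hence $a\le Ck^{D/2}$, which means $\mathbb E\mathcal N(\delta_k^{-1}S_j)\le C$. Since $D$ can be arbitrarily large, the lemma follows. ∎

Below, $\Gamma'$ always denotes a normal subgroup of finite index in $\Gamma$.

**Lemma 2.**

*(a) The differences $\ell(x)-\ell(y)$ with $x,y\in\Gamma_m$ lie in a rational lattice $\Lambda\subset\mathfrak f_0$ independent of $m$. Given finitely many rational functionals $\rho$, there is a $\Gamma'$ such that each $\mathbf e(\rho(\ell(x)))$ is constant on the intersection of $\Gamma_m$ with any coset of $\Gamma'$.*

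*(b) For any $\Gamma'$, the chain $(B_k,S_k\Gamma')$ is irreducible on $\mathcal V\times\Gamma/\Gamma'$. Let $I=[\Gamma_0:\Gamma_0\cap\Gamma']$. For each of the $I$ cosets $\mathcal C$ that meet $\Gamma_m$, and for $k'\le k$,*
$$\mathbb P(B_k=v,\ S_k\in\mathcal C\mid e_1,\ldots,e_{k'})=I^{-1}\mathbb P(B_k=v)+O(e^{-c(k-k')}).$$

*Proof.* (a) Let $W_{\mathbb Z}$ be the integer span of the $w_e$. The lattice $\mathcal R=\bigoplus_{j=1}^M\frac1{j!}W_{\mathbb Z}^{\otimes j}$ is closed under multiplication, and $\Gamma\subset1+\mathcal R$. The logarithm is a polynomial with rational coefficients, and $\ell(x)-\ell(y)=\log x-\log y$. This gives $\Lambda$.

Extend each $\rho$ rationally to $H^M$. For a suitable integer $n$, the value $\rho(\log x)$ modulo $1$ depends only on $x$ modulo $n\mathcal R$. Take $\Gamma'=\Gamma\cap(1+n\mathcal R)$.

(b) Any two states are joined by a path, and the product of $\pi$ with the uniform measure is stationary and positive. Hence the chain is irreducible.

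The net lengths of closed paths in an irreducible chain are exactly the multiples of its period. So the cyclic class occupied at time $k$ consists of the states reached from the start by a path of net length $k$. Over $v$, these are the cosets that meet $\Gamma_m$, and they have equal stationary mass. The claim now follows from exponential convergence within a cyclic class. ∎

Write $\hat q(\eta)=\mathbb E\,\mathbf e(\eta(\ell(Z_1)))$.

**Lemma 3.** *In the setting of Lemma 2(b), for all $\eta\in\mathfrak f_0^*$,*
$$\mathbb E_v\big[\mathbf e(\eta(\ell(\delta_m^{-1}S_k)));\ S_k\in\mathcal C\big]=I^{-1}\hat q(\eta)+O\big(k^{-1/2}\log k\,(1+|\eta|)^C\big).$$

*Proof.* Let $u(t,x)=\mathbb E\,\mathbf e(\eta(\ell(xZ_t)))$ for $0\le t\le1$. Then $\partial_tu=\mathcal Au$. The phase is polynomial and $Z_t$ has all moments, so each derivative of $u$ is $O((1+|\eta|)^C|x|^C)$.

Put $u_j(x)=u(1-j/k,\delta_k^{-1}x)$. Applying a tensor of weight $i$ to $u_j$ gains a factor $k^{-i/2}$. Use Taylor's formula with third-order remainder, together with (1) and Lemma 1. The increment of $\mathbb E[(\mathbf c(B_j)u_j)(S_j)]$ from $j$ to $j+1$ equals
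$$\mathbb E\big[(\mathcal Au_{j+1}+u_{j+1}-u_j)(S_j)\big]+O\big(k^{-3/2}(1+|\eta|)^C\big).$$
By the equation for $u$, the first term obeys the same bound as the second. Summing over $j$ gives
$$\mathbb E\,\mathbf e(\eta(\ell(\delta_k^{-1}S_k)))=\hat q(\eta)+O\big(k^{-1/2}(1+|\eta|)^C\big).\tag{3}$$

Now take $k'=k-\lceil C'\log k\rceil$ with $C'$ large. By Lemma 1, replacing $\delta_m^{-1}S_k$ by $\delta_{k'}^{-1}S_{k'}$ in the phase costs $O(|\eta|k^{-1/2}\log k)$. Condition on the first $k'$ steps, apply Lemma 2(b), and then apply (3) at time $k'$. ∎

## C Proof of the Hörmander Estimate

**Excursions.** Given $\Gamma'$, cut the infinite walk at the times when $B_k=o$ and $S_k\in\Gamma'$. By Lemma 2(b), the resulting *excursions* are independent identically distributed closed walks whose lengths have exponential tails. Their signatures lie in $\Gamma'$. By the law of large numbers, their mean displacement is $\bar nX$, where $\bar n$ is their mean length.

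Call $\Gamma'$ *good* if some excursions of a common length have displacements that span $W$. Every $\Gamma'$ contains a good subgroup. Indeed, take closed walks whose displacements span $W$, and repeat each so that all have signature in $\Gamma'$ and the same length $n$. They are then excursions for $\Gamma'\cap\tau^{-1}(n\mathbb Z)$.

A *block* consists of $L$ consecutive excursions. Its *twin* is obtained by independently resampling each excursion, conditionally on its length. If $1+z$ is the signature of a block and $L\le k$, then for every $r$,
$$\big\|\,|\delta_k^{-1}z|\,\big\|_{L^r}\le C_r(L/k)^{1/2}.\tag{4}$$
To see this, note that the mean signature of an excursion has no part of weight one. The proof of Lemma 1, with excursions as steps and no corrector, then bounds all moments of $\delta_L^{-1}z$. Every component of $z$ has weight at least one, which gives (4).

**Choosing a Scale.** Fix a degree $j$ and a good $\Gamma'$. Define a random element $b_L\in\mathfrak a_j$ as follows. For $j\ge2$, let
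$$b_L=[\cdots[[x_1,x_2],x_3],\ldots,x_j],$$
where the $x_i$ are the displacements of independent blocks. For $j=1$, let $b_L$ be the displacement of a block minus that of its twin.

The values of $b_1$ are integer tensors, and they span $\mathfrak a_j$ because $\Gamma'$ is good. Hence
$$\Xi_j=\{\rho\in\mathfrak a_j^*:\ \rho(b_1)\in\mathbb Z\text{ almost surely}\}$$
is a lattice of rational functionals. By multilinearity, $\rho(b_L)\in\mathbb Z$ for all $\rho\in\Xi_j$ and all $L$.

**Lemma 4.** *Let $\xi=\rho+\eta\in\mathfrak a_j^*$, where $\rho$ is a nearest point of $\Xi_j$ and $\eta\ne0$. There is an integer $L\ge1$ with*
$$|\eta|_L\le C\qquad\text{and}\qquad\mathbb E\cos2\pi\xi(b_L)\le1-c.$$

*Proof.* By the classical central limit theorem, $\delta_L^{-1}x_i$ converges in law to $\bar nX$ plus a nondegenerate centred Gaussian on $W_0$. For $j=1$, the variable $\delta_L^{-1}b_L$ converges to such a Gaussian directly. In either case $\delta_L^{-1}b_L$ has a limit $b_\infty$.

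The support of $b_\infty$ is connected and contains $0$. It spans $\mathfrak a_j$, since $\bar nX+W_0$ spans $W$. Consequently no nonzero functional is almost surely an integer on $b_\infty$.

Characteristic functions converge locally uniformly. So there are $L_0$ and $c$ such that $\mathbb E\cos2\pi\eta(b_L)\le1-c$ whenever $L\ge L_0$ and $1\le|\eta|_L\le2^M$. If $|\eta|_{L_0}<1$, take the least $L$ with $|\eta|_L\ge1$ and use (2).

Otherwise $\eta$ lies in a fixed compact set disjoint from $\Xi_j$. On this set the continuous function $\mathbb E\cos2\pi\eta(b_1)$ is less than one, and we take $L=1$. ∎

*Proof of Theorem 2.* We choose good subgroups $\Gamma^{(M)},\ldots,\Gamma^{(1)}$ in this order, and let $\Xi_j$ be the lattice defined above by $\Gamma^{(j)}$. We require $\Gamma^{(j)}$ to satisfy Lemma 2(a) for generators of $\Xi_{j+1},\ldots,\Xi_M$. Set $\Xi=\bigoplus_j\Xi_j$.

**Step 1: the dominant degree.** Write each component of $\xi$ as $\xi_i=\rho_i+\eta_i$, with $\rho_i$ a nearest point of $\Xi_i$. Put $R_i=1+|\eta_i|_k$ and $\theta=1/(8M)$. Choose $j$ to maximize $\theta^{-j}\log R_j$, and let $R=R_j$. Then
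$$R_i\le R^\theta\quad(i>j),\qquad R_i\le R^{\theta^{-M}}\quad(\text{all }i).$$
It suffices to prove a bound $C_AR^{-A}$ for every $A$, and we may assume that $R$ is large.

Apply Lemma 4 to $\xi_j$. Since $|\eta_j|_L\le C$ and $R$ is large, (2) gives $L\le k$ and
$$(L/k)^{1/2}\le CR^{-4\theta}.\tag{5}$$

**Step 2: rearranging the walk.** Let $n=\lceil R^\theta\rceil$. Divide the first $nj$ blocks of $\Gamma^{(j)}$-excursions into $n$ consecutive *groups* of $j$ blocks. The $i$-th block of a group has *type* $i$.

If $j\ge2$, each group has $s=j-1$ binary switches, of types $2,\ldots,j$. Start with block $1$. For $i=2,\ldots,j$, attach block $i$ after the part already assembled if switch $i$ is $0$, and before it otherwise. If $j=1$, each group has $s=1$ switch, which replaces its block by the twin.

Let $\Omega$ be the event that all groups end by time $k$. By Markov's inequality and (5), for every $D$,
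$$\mathbb P(\Omega^c)\le C_D(nL/k)^D\le C_DR^{-\theta D}.$$

Each fixed setting $\sigma$ of the switches preserves the law of the walk and the event $\Omega$. On $\Omega$ it also preserves $B_k$. Write $S^\sigma$ for the signature of the modified walk at time $k$. On $\Omega$, it has the same value of $\tau$ and the same $\Gamma^{(j)}$-coset as $S_k$. The functionals $\rho_i$ with $i>j$ therefore contribute a phase independent of $\sigma$.

Averaging over uniform $\sigma$, it remains to bound $\mathbb E[1_\Omega|\mathbb E_\sigma\mathbf e(\Theta)|]$, where
$$\Theta(\sigma)=\sum_{i\le j}\xi_i(\ell(S^\sigma))+\Theta'(\sigma),\qquad\Theta'(\sigma)=\sum_{i>j}\eta_i\big(\ell(S^\sigma)-\ell(S_k)\big).$$

**Step 3: differencing.** Let $\sigma'$ be an independent setting. For a set $U$ of switch types, let $\sigma^U$ agree with $\sigma'$ on the types in $U$ and with $\sigma$ on the others. Define $\Delta\Theta=\sum_U(-1)^{|U|}\Theta(\sigma^U)$. One application of Cauchy–Schwarz for each type gives
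$$|\mathbb E_\sigma\mathbf e(\Theta)|^{2^s}\le\mathbb E_{\sigma,\sigma'}\mathbf e(\Delta\Theta).\tag{6}$$
We claim that
$$\Delta\Theta=\sum_{a=1}^n\iota_a\,\xi_j(b_L^{(a)})+\Delta\Theta',\qquad\iota_a=\prod_i(\sigma'_{a,i}-\sigma_{a,i}),\tag{7}$$
where $b_L^{(a)}$ is the copy of $b_L$ formed from group $a$. For $j=1$ this is immediate.

For $j\ge2$, write the block signatures as $1+z_{a,i}$, and let $S'$ be the signature of the rest of the walk up to time $k$. Then $S^\sigma=\sum_Tz_T^\sigma S'$, where $T$ ranges over sets of blocks and $z_T^\sigma$ is the product of their $z$'s in the order given by $\sigma$. The factor $z_T^\sigma$ depends on switch $(a,i)$ only if $T$ contains block $(a,i)$ and a block of lower type in the same group.

Expand $\log S^\sigma$ into products. A product survives $\Delta$ only if it depends on a switch of every type. It must then contain a block of each type $1,\ldots,j$, so it has tensor degree at least $j$. In degree exactly $j$, it contains one block of each type and nothing else of positive degree.

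Each of these blocks of type $i\ge2$ shares its set $T$ and its group with a block of lower type. So all $j$ blocks lie in one set $T$ and in one group $a$, and the product comes from the linear term of the logarithm. It is the product of the displacements of group $a$ in the order given by $\sigma$. Its alternating sum is $\iota_ab_L^{(a)}$, which proves (7).

**Step 4: the higher degrees.** A product in the expansion of $\log S^\sigma$ involves at most $M$ blocks, and hence at most $M$ switches. This holds for $j=1$ as well. Thus $\Delta\Theta'$ is a polynomial of degree at most $M$ in the bits of $(\sigma,\sigma')$.

Let $\varepsilon=\max_{\sigma,\sigma'}|\Delta\Theta'|$, and let $\zeta$ be the sum of $|\delta_k^{-1}z|$ over all blocks and twins. If $y^\sigma$ is the signature of the $n$ modified groups, then $S^\sigma=y^\sigma(y^0)^{-1}S_k$ and $|\delta_k^{-1}y^\sigma-1|\le\zeta+\cdots+\zeta^M$. Inversion and logarithm are polynomial maps, so on $\Omega$,
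$$\varepsilon\le CR^\theta\,\zeta(1+\zeta)^C\,|\delta_k^{-1}S_k|^C.$$
By (4) and (5), $\|\zeta\|_{L^r}\le C_rR^{-3\theta}$. Hölder's inequality and Lemma 1 give
$$\mathbb E[1_\Omega\,\varepsilon^D]\le C_DR^{-2\theta D}.\tag{8}$$

**Step 5: independence of the groups.** Each $\iota_a$ is symmetric and is nonzero with probability $2^{-s}$. Hence
$$\lambda_a:=\mathbb E_{\sigma,\sigma'}\mathbf e\big(\iota_a\xi_j(b_L^{(a)})\big)=1-2^{-s}\big(1-\cos2\pi\xi_j(b_L^{(a)})\big)\in[0,1].$$
The $\lambda_a$ are independent, and $\mathbb E\lambda_a\le1-c$ by Lemma 4.

If $\varepsilon\le1$, replace $\mathbf e(\Delta\Theta')$ by its Taylor polynomial of order $D-1$, with error $O_D(\varepsilon^D)$. This polynomial is bounded, so its Fourier–Walsh coefficients are bounded. Each of its Walsh monomials involves at most $MD$ groups. Averaging over the switches of the remaining groups and using (7) gives
$$|\mathbb E_{\sigma,\sigma'}\mathbf e(\Delta\Theta)|\le C_D\sum_{\substack{T\subset\{1,\ldots,n\}\\|T|\le MD}}\ \prod_{a\notin T}\lambda_a+C_D\,\varepsilon^D.$$
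This is trivially true if $\varepsilon>1$. By (6), (8) and Jensen's inequality,
$$\big(\mathbb E[1_\Omega|\mathbb E_\sigma\mathbf e(\Theta)|]\big)^{2^s}\le C_D\,n^{MD}(1-c)^{n-MD}+C_DR^{-2\theta D}.$$
Since $n\ge R^\theta$ and $D$ is arbitrary, the theorem follows. ∎

## D Fourier Inversion on the Free Lift

*Proof of Theorem 3.* Let $\chi(\xi)=\mathbb E_v\mathbf e(\xi(\ell(S_k)))$, and let $\Lambda^*$ be the dual of the lattice in Lemma 2(a). Theorem 2 remains true if $\Xi$ is enlarged, so assume $\Xi\supset\Lambda^*$. Choose $\Gamma'$ as in Lemma 2(a) for generators of $\Xi$.

Take a smooth compactly supported $\omega\ge0$ on $\mathfrak f_0^*$ that equals one near $0$ and whose $\Xi$-translates sum to one. Its support meets $\Xi$ only at $0$. For $\rho$ in a finite set of representatives of $\Xi/\Lambda^*$ that includes $0$, put
$$\chi_\rho(\eta)=\omega(\eta\circ\delta_m^{-1})\,\chi(\rho+\eta\circ\delta_m^{-1}).$$
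Fourier inversion on $\mathfrak f_0^*/\Lambda^*$ gives, for $x\in\Gamma_m$,
$$\mathbb P_v(S_k=x)=\frac{\operatorname{covol}\Lambda}{m^{Q_0/2}}\sum_\rho\mathbf e(-\rho(\ell(x)))\int\chi_\rho(\eta)\,\mathbf e(-\eta(\ell(\delta_m^{-1}x)))\,d\eta.\tag{9}$$

**Convergence of the Integrands.** We use three bounds.

(i) For every $A$, we have $|\chi_\rho(\eta)|\le C_A(1+|\eta|)^{-A}$. Indeed, on the support of $\chi_\rho$ we have $|\eta|\le Cm^M$ by (2), and the minimum in Theorem 2 is at least $c\min(|\eta|,m^{1/2})$.

(ii) Let $a_\rho$ be the mean of $\mathbf e(\rho\circ\ell)$ over the $I$ classes of $\Gamma_m$ modulo $\Gamma'$. By Lemma 3,
$$|\chi_\rho(\eta)-a_\rho\hat q(\eta)|\le Ck^{-1/2}\log k\,(1+|\eta|)^C.$$
Where the cutoff differs from one we have $|\eta|\ge cm^{1/2}$, so there the bound is trivial.

(iii) Each derivative of $\chi_\rho$ and of $\hat q$ is bounded uniformly in $k$, by Lemma 1 and the moments of $Z_1$.

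Letting $k\to\infty$ with $\rho=0$ shows that $\hat q$ also satisfies (i). A weighted geometric mean of (i) and (ii) now gives, for all $\alpha<1/2$ and all $A$,
$$|\chi_\rho(\eta)-a_\rho\hat q(\eta)|\le C_{\alpha,A}\,k^{-\alpha}(1+|\eta|)^{-A}.\tag{10}$$

On each unit ball, apply the interpolation inequality $\|u\|_{C^i}\le C\|u\|_{C^0}^{1-i/r}\|u\|_{C^r}^{i/r}$ with $r$ large. By (iii), every derivative of $\chi_\rho-a_\rho\hat q$ satisfies (10) too. In the same way $\hat q$ is a Schwartz function. So $q_1$ exists and is Schwartz, and $q_m(x)=m^{-Q_0/2}q_1(\delta_m^{-1}x)$.

Integrating by parts in (9) yields
$$\mathbb P_v(S_k=x)=\vartheta(x)\,q_m(x)+O(k^{-\alpha}r_m(x)),\tag{11}$$
where $\vartheta(x)=\operatorname{covol}\Lambda\sum_\rho a_\rho\mathbf e(-\rho(\ell(x)))$ is bounded and constant on each class modulo $\Gamma'$.

**Identifying the Constant.** For $u$ in a fixed compact subset of $F_0$, we have $\delta_m^{-1}u=1+O(m^{-1/2})$. Since $q_1$ is Schwartz and the norm is submultiplicative,
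$$|q_m(ux)-q_m(x)|\le Cm^{-1/2}r_m(x),\qquad r_m(ux)\asymp r_m(x)\qquad(x\in F_m).\tag{12}$$

Take $A$ large and fix a class modulo $\Gamma'$. Tile $F_m$ by the sets $Ux$, where $x$ runs over the class and $U$ is a bounded fundamental domain for $\Gamma_0\cap\Gamma'$. The volume of $U$ is $I$. By (12), the sum of $q_m$ over the class is $I^{-1}+O(m^{-1/2})$, and the sum of $r_m$ is $O(1)$.

By Lemma 2(b), the left side of (11) sums to $I^{-1}+O(e^{-ck})$ over the class. Hence $\vartheta=1+O(k^{-\alpha})$. As $q_m\le Cr_m$, this proves the theorem. ∎

## E From the Free Lift to Arbitrary Labels

Let $K=F_0\cap\ker\phi$. It is a connected normal subgroup of $F$, with Lie algebra $\mathfrak k$. Give it the Haar measure compatible with those of $F_0$ and $\bar N=F_0/K$.

*Proof of Theorem 1.*

**The Kernel.** The map $z\mapsto\ell(zx)$ carries Haar measure on $K$ to Lebesgue measure on $\ell(x)+\mathfrak k$. The density of $\phi(Z_t)$ is therefore
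$$p_t(\phi(x))=\int_Kq_t(zx)\,dz,\qquad x\in F_t .$$
It is a marginal of a Schwartz function, so it is smooth.

Choose a basis of $\mathfrak k$ adapted to the filtration $\mathfrak k\cap\mathfrak f_0^{\ge i}$. If a basis vector $y$ has level $i$, then $m^{i/2}\delta_m^{-1}y$ converges to its component of weight $i$, and these limits are linearly independent. The levels add up to $\sum_i\dim(\mathfrak k\cap\mathfrak f_0^{\ge i})=Q_0-Q$. So the Jacobian of $\delta_m^{-1}$ on $\mathfrak k$ is of order $m^{-(Q_0-Q)/2}$. For every function $u\ge0$ on $F_1$, this gives
$$m^{-Q_0/2}\int_Ku(\delta_m^{-1}(zx))\,dz\asymp m^{-Q/2}\int_{\ell(\delta_m^{-1}x)+\delta_m^{-1}\mathfrak k}u\circ\ell^{-1},\tag{13}$$
where the last integral uses Euclidean measure on the affine subspace.

In particular, for large $A$,
$$\int_Kr_m(zx)\,dz\le Cm^{-Q/2}\qquad(x\in F_m),\tag{14}$$
and so $p_m\le Cm^{-Q/2}$.

For the lower bound, fix a ball on which $q_1\ge c$. Since $\Gamma_0$ is cocompact, some $x\in\Gamma_m$ has $\delta_m^{-1}x$ within $O(m^{-1/2})$ of its centre. Then (13) gives $p_m(\phi(x))\ge cm^{-Q/2}$.

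**Discrete Holonomy.** Suppose that $N_0$ is discrete, and write $g=\phi(x)t_v$ with $x\in\Gamma_m$. Then $\Gamma_0\cap K$ is a cocompact lattice in $K$. Its covolume is $1/\kappa$, because covolumes multiply and $\Gamma_0$ has covolume one. Tile $K$ by translates of a bounded fundamental domain. Theorem 3, (12) and (14) give
$$\mathbb P_v(G_k=g)=\sum_{\gamma\in\Gamma_0\cap K}\mathbb P_v(S_k=\gamma x)=\kappa\int_Kq_m(zx)\,dz+O(k^{-Q/2-\alpha}).$$
This is the last assertion of the theorem.

**General Holonomy.** For fixed $k$, both the expectation and the main term are continuous in $g$. So it suffices to prove a uniform estimate for $g=\phi(x)t_v$ with $x\in\Gamma_m$.

Let $J=F_0\cap\phi^{-1}(N_0)$, with the Haar measure induced by those of $K$ and $N_0=J/K$. By our normalizations, the compact space $\Gamma_0\backslash J$ has volume one. Choose a continuous compactly supported $\tilde\psi$ on $J$ with $\psi(\phi(y))=\int_K\tilde\psi(yz^{-1})\,dz$. Then
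$$\Psi(y)=\sum_{\gamma\in\Gamma_0}\tilde\psi(\gamma y)$$
is continuous on $\Gamma_0\backslash J$ and has mean $\int_{N_0}\psi$. Moreover,
$$\mathbb E_v[\psi(G_kg^{-1})]=\int_K\sum_{\gamma\in\Gamma_0}\mathbb P_v(S_k=\gamma x)\,\tilde\psi(\gamma z^{-1})\,dz.$$
In each nonzero term, $\gamma x=uzx$ with $u$ in the support of $\tilde\psi$. Theorem 3, (12) and (14) therefore give
$$\mathbb E_v[\psi(G_kg^{-1})]=\int_Kq_m(zx)\,\Psi(z^{-1})\,dz+O(k^{-Q/2-\alpha}).\tag{15}$$

It remains to replace $\Psi$ by its mean. Consider a finite signed measure on $\Gamma_0\backslash J$ that is invariant under right translation by $K$. Its lift to $J$ is determined by a Radon measure on $J/K=N_0$. That measure is left invariant under the dense subgroup $\phi(\Gamma_0)$, so it is a multiple of Haar measure.

By the Hahn–Banach theorem, $\Psi-\int_{N_0}\psi$ is thus uniformly within any $\epsilon>0$ of a finite sum of functions $y\mapsto\Phi(yz_0)-\Phi(y)$, with $z_0\in K$ and $\Phi$ continuous on $\Gamma_0\backslash J$. By (12) and (14), each such function contributes
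$$\int_K\big(q_m(z_0zx)-q_m(zx)\big)\,\Phi(z^{-1})\,dz=O(m^{-Q/2-1/2})$$
to the integral in (15). The remainder contributes at most $C\epsilon m^{-Q/2}$. Both bounds are uniform in $x$, and $\epsilon$ is arbitrary. This completes the proof. ∎

*Proof of Corollary 2.* Conditioning on $B_k$ changes the entropy by at most $\log|\mathcal V|$, so we work under $\mathbb P_v$. By Theorem 1 every atom is $O(k^{-Q/2})$, which gives the lower bound.

For the upper bound, let $\nu(g)$ be the sum of $r_m(x)$ over all $x\in\Gamma_m$ with $\phi(x)t_v=g$. For large $A$, the total mass of $\nu$ is $O(1)$. Tile $K$ as above, and restrict the last integral in (13) to a unit ball about $\ell(\delta_m^{-1}x)$. This gives
$$\nu(G_k)\ge c\,m^{-Q/2}\,|\delta_m^{-1}S_k|^{-C}.$$
By Gibbs' inequality and Lemma 1, the entropy is at most $\mathbb E_v[-\log\nu(G_k)]+O(1)\le\frac Q2\log k+O(1)$. ∎
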